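# The Computational Limit of Lévy Adaptive B-spline Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Lévy adaptive B-spline regression (LABS) models a curve as a random sum of B-splines, each with its own knots. Its reversible jump sampler mixes slowly, and finding an efficient algorithm was left as an open problem. We show that no such algorithm exists unless NP ⊆ BPP. The result holds for the original prior with any fixed hyperparameters and any finite set of degrees that includes a positive one. The data have one equally spaced covariate, Gaussian noise and a bounded spline mean with $m$ knots, where $m$ is a small power of the sample size $n$. For these data we determine the order of the best accuracy attainable in polynomial time. The posterior mean and posterior draws can be approximated within a large multiple of $\sqrt{m\log n/n}$, but not within a small multiple. Thus the numerical error cannot be made negligible relative to the statistical error. With no complexity assumption, we also show that every sampler moving at most a small multiple of $m$ B-splines per step can be trapped at wrong curves for $\exp(cm\log n)$ steps.

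**Key words:** Computational Complexity; Lévy Random Measure; Nonparametric Function Estimation; Overcomplete System; Reversible Jump Markov Chain Monte Carlo.

## 1 Introduction

Consider observations from the regression model

$$Y_i=\eta_0(x_i)+\epsilon_i,\qquad x_i=i/n,\qquad \epsilon_i\overset{iid}{\sim}\mathcal N(0,1),\qquad i=1,\dots,n. \tag{1}$$

Lévy adaptive regression kernels (Tu, 2006; Wolpert et al., 2011) estimate $\eta_0$ through a random expansion in an overcomplete system. Park et al. (2021) took this system to consist of B-splines of several degrees and called the resulting model LABS. They found it accurate for curves with jumps and peaks. They also named slow mixing as its main drawback and left an efficient algorithm for future work. Oh et al. (2026) have since proved nearly minimax contraction in Besov spaces, with hyperparameters that depend on $n$. That theorem concerns the exact posterior. We ask whether the LABS posterior can be computed.

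Three lines of earlier work bear on this question. The first gives polynomial-time algorithms. Fearnhead (2006) sampled exactly from change-point posteriors with independent segments, and Yang et al. (2016) proved rapid mixing for variable selection under conditions on the design.

The second shows that particular Markov chains are slow. Examples are Ronen et al. (2022) and Kim and Ročková (2023) for trees, and Bandeira et al. (2023) for nonlinear regression with Gaussian priors. Such results leave room for a better algorithm.

The third proves hardness for all algorithms. Natarajan (1995) and Davis et al. (1997) treated sparse approximation, Zhang et al. (2014) sparse regression, and Gupta et al. (2024) posterior sampling with diffusion priors. These reductions are free to construct the dictionary, the design or the prior. Closest to our setting is the hardness of writing a vector with the fewest interval indicators (Bansal et al., 2011), which is a noiseless optimization problem.

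In LABS the dictionary, the design and the prior are all prescribed, and the data are noisy. Only the mean function is at our disposal. Our contributions are the following.

1. Approximating the LABS posterior mean, or a posterior draw, within a small multiple of the statistical rate is NP-hard under randomized reductions (Theorem 1). The statement concerns the fitted curve, so it is unaffected by the non-uniqueness of the expansion.
2. A large multiple of the same rate is attainable in polynomial time (Theorem 2). The lower bound is therefore sharp up to a constant.
3. Unconditionally, local samplers have traps of exponential duration in which every iterate is wrong at this scale (Theorem 3).

Section 2 recalls the model. Section 3 states the hardness theorem and explains its mechanism. Section 4 gives the two results on algorithms, and Section 5 discusses their scope. The proofs are in the appendices.

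## 2 Lévy adaptive B-spline regression

### 2.1 B-spline basis

For knots $\xi_1<\dots<\xi_{k+2}$, let $[\xi]\psi=\sum_i\psi(\xi_i)/\prod_{j\ne i}(\xi_i-\xi_j)$ denote the divided difference. The B-spline of degree $k$ is

$$B_k(x;\xi)=(\xi_{k+2}-\xi_1)\,[\xi](\cdot-x)_+^k .$$

It is unimodal with values in $[0,1]$ (de Boor, 2001). We call $\beta B_k(\cdot;\xi)$ an *atom*.

Fix a finite set $S$ of degrees with $K=\max S\ge1$, and put $q=K+2$. A sum $\sum_v c_v(t_v-x)_+^K$ over $q$ distinct knots is an atom exactly when

$$\sum_v c_vt_v^l=0,\qquad l=0,\dots,K. \tag{2}$$

In particular, (2) holds if the knots form an arithmetic progression and the $c_v$ are proportional to $s_i=(-1)^i\binom{K+1}{i}$, $0\le i<q$.

### 2.2 Model specification

The model of Park et al. (2021) is

$$
\begin{gathered}
Y_i\overset{ind}{\sim}\mathcal N(\eta(x_i),\sigma^2),\qquad \eta=\bar Y+f,\qquad f=\sum_{k\in S}\sum_{l=1}^{J_k}\beta_{k,l}B_k(\cdot;\xi_{k,l}),\\
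J_k\sim\mathrm{Poi}(M_k),\quad M_k\sim\mathrm{Ga}(a_k,b_k),\quad \beta_{k,l}\overset{iid}{\sim}\mathcal N(0,\phi^2),\quad \sigma^2\sim\mathrm{IG}(r/2,rR/2).
\end{gathered}\tag{3}
$$

Each $\xi_{k,l}$ consists of $k+2$ independent uniform points of $[0,1]$ arranged in increasing order, and $\phi=(\max_iY_i-\min_iY_i)/2$. The hyperparameters $a_k,b_k,r,R$ are arbitrary positive constants. We write $\Pi$ for the prior, $\hat\eta$ for the posterior mean of $\eta$, and $\|h\|_n^2=n^{-1}\sum_ih(x_i)^2$.

## 3 Computational complexity of the LABS model

### 3.1 Hardness of the posterior

**Definition 1.** The class $\mathcal F_m$ consists of the splines

$$\sum_{v\in V}c_v(t_v-x)_+^K,\qquad |V|\le m,\quad \sum_v|c_v|\le1, \tag{4}$$

that vanish on $[0,1/4]$, integrate to zero over $[0,1]$, and have knots $t_v\in[1/4,3/4]$ at mutual distance at least $m^{-2}$.

For a fixed integer $D$, put

$$m=\lfloor n^{1/D}\rfloor,\qquad \delta_n=\sqrt{m\log n/n}.$$

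The quantity $\delta_n$ is the order of the minimax error for splines with $m$ free knots (Shen et al., 2020). A *polynomial-time algorithm* $\mathcal A$ is a randomized machine that reads binary digits of $Y$, runs in time polynomial in $n$, and returns values at $x_1,\dots,x_n$.

There are constants $c_*,C_*>0$ and $D_0$, depending only on $S$ and the hyperparameters, such that Theorems 1–3 hold for every integer $D\ge D_0$.

**Theorem 1.** *Suppose that a polynomial-time algorithm $\mathcal A$ has one of the following properties under (1), for all large $n$ and all $\eta_0\in\mathcal F_m$.*

*(a) $\mathbb P\{\|\mathcal A(Y)-\hat\eta\|_n>c_*\delta_n\}\le c_*$.*

*(b) The output can be coupled with a draw $\eta$ from $\Pi(\cdot\mid Y)$ so that $\mathbb P\{\|\mathcal A(Y)-\eta\|_n>c_*\delta_n\}\le c_*$.*

*Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

Appendix C contains the proof. The theorem applies to tempering, sequential Monte Carlo and variational methods as well as to reversible jump. Part (b) includes approximate sampling in total variation.

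### 3.2 Source of the hardness

A spline with $m$ active knots needs at least $m/q$ atoms. It attains this number only if its knots can be partitioned into groups of $q$ satisfying (2). Since the system is overcomplete, the knots in one group may be far apart. We show that the prior charges a power of $n$ for each atom beyond $m/q$, even when atoms nearly cancel or knots nearly coincide (Lemma 3).

We then encode an instance of three-dimensional matching in a mean function. If the instance has a perfect matching, the knots can be partitioned. If it is far from having one, they cannot, although a function within $O(\delta_n)$ of the mean does admit a partition. The posterior then accepts a bias of order $\delta_n$ in order to save atoms. The size of this bias reveals the answer.

## 4 Algorithms

Below, *with high probability* means with probability tending to one under (1), uniformly over the mean functions considered. The first result shows that the accuracy in Theorem 1 is of the right order.

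**Theorem 2.** *There is a polynomial-time algorithm $\mathcal A$ such that, for $\eta_0\in\mathcal F_m$ and with high probability,*

$$\|\hat\eta-\eta_0\|_n\le C_*\delta_n,\qquad \|\mathcal A(Y)-\hat\eta\|_n\le C_*\delta_n,\qquad \Pi(\|\mathcal A(Y)-\eta\|_n>C_*\delta_n\mid Y)=o(1).$$

The algorithm is piecewise polynomial least squares. Unless NP ⊆ BPP, no efficient method therefore approximates $\hat\eta$ in the worst case to a better order than one that ignores the prior.

Call a Markov chain *$s$-local* if it leaves the posterior invariant and, in each step, adds, deletes or changes the knots of at most $s$ atoms. It may update all coefficients, $\sigma^2$ and the $M_k$ freely. The birth, death and relocation scheme of Park et al. (2021), based on Green (1995), changes at most $|S|$ atoms per iteration.

**Theorem 3.** *For infinitely many $n$ there are $\eta_0\in\mathcal F_m$ and a set $\mathcal C_n$ of curves for which the following holds with high probability. The posterior satisfies $\Pi(\eta\in\mathcal C_n\mid Y)=1-o(1)$. Nevertheless, there is an initial distribution from which every $c_*m$-local chain satisfies*

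$$\inf_{\eta\in\mathcal C_n}\|\eta^{(t)}-\eta\|_n\ge c_*\delta_n\qquad\text{for all }t\le\exp(c_*m\log n),$$

*with conditional probability at least $1-\exp(-c_*m\log n)$ given $Y$.*

Both theorems are proved in Appendix C.

## 5 Conclusions

Slow mixing in LABS reflects a property of the posterior itself. Unless NP ⊆ BPP, the best worst-case numerical accuracy on $\mathcal F_m$ in polynomial time is of exact order $\delta_n$. An algorithm with a better uniform guarantee would need a different prior or a narrower class of mean functions.

The hard mean functions vary with $n$, and $D_0$ is large. The results do not assert that a typical data set is hard. They also do not cover $S=\{0\}$, or the $n$-dependent hyperparameters of Oh et al. (2026).

## References

Auger, I. E. and Lawrence, C. E. (1989). Algorithms for the optimal identification of segment neighborhoods. *Bull. Math. Biol.* 51.

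Bandeira, A. S., Maillard, A., Nickl, R. and Wang, S. (2023). On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. *Phil. Trans. R. Soc. A* 381.

Bansal, N., Chen, D. Z., Coppersmith, D., Hu, X. S., Luan, S., Misiołek, E., Schieber, B. and Wang, C. (2011). Shape rectangularization problems in intensity-modulated radiation therapy. *Algorithmica* 60.

Davis, G., Mallat, S. and Avellaneda, M. (1997). Adaptive greedy approximations. *Constr. Approx.* 13.

de Boor, C. (2001). *A Practical Guide to Splines*, revised edn. Springer.

Fearnhead, P. (2006). Exact and efficient Bayesian inference for multiple changepoint problems. *Stat. Comput.* 16.

Frankl, P. and Rödl, V. (2002). Extremal problems on set systems. *Random Structures Algorithms* 20.

Gelman, A. and Meng, X.-L. (1998). Simulating normalizing constants: from importance sampling to bridge sampling to path sampling. *Statist. Sci.* 13.

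Ghosal, S. and van der Vaart, A. (2007). Convergence rates of posterior distributions for noniid observations. *Ann. Statist.* 35.

Green, P. J. (1995). Reversible jump Markov chain Monte Carlo computation and Bayesian model determination. *Biometrika* 82.

Gupta, S., Jalal, A., Parulekar, A., Price, E. and Xun, Z. (2024). Diffusion posterior sampling is computationally intractable. arXiv:2402.12727.

Hoory, S., Linial, N. and Wigderson, A. (2006). Expander graphs and their applications. *Bull. Amer. Math. Soc.* 43.

Kim, J. and Ročková, V. (2023). On mixing rates for Bayesian CART. arXiv:2306.00126.

Natarajan, B. K. (1995). Sparse approximate solutions to linear systems. *SIAM J. Comput.* 24.

Oh, J., Park, S. and Lee, J. (2026). Posterior contraction of Lévy adaptive B-spline regression in Besov spaces. arXiv:2605.19610.

Park, S., Oh, H.-S. and Lee, J. (2021). Lévy adaptive B-spline regression via overcomplete systems. arXiv:2101.12179.

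Petrank, E. (1994). The hardness of approximation: gap location. *Comput. Complexity* 4, 133–157.

Ronen, O., Saarinen, T., Tan, Y. S., Duncan, J. and Yu, B. (2022). A mixing time lower bound for a simplified version of BART. arXiv:2210.09352.

Rousseau, J. and Mengersen, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. *J. R. Stat. Soc. B* 73.

Shen, Y., Han, Q. and Han, F. (2020). On a phase transition in general order spline regression. arXiv:2004.10922.

Tu, C. (2006). *Bayesian Nonparametric Modeling Using Lévy Process Priors with Applications for Function Estimation, Time Series Modeling and Spatio-Temporal Modeling*. PhD thesis, Duke University.

Wolpert, R. L., Clyde, M. A. and Tu, C. (2011). Stochastic expansions using continuous dictionaries: Lévy adaptive regression kernels. *Ann. Statist.* 39.

Yang, Y., Wainwright, M. J. and Jordan, M. I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. *Ann. Statist.* 44.

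Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. arXiv:1402.1918.

## Appendix A. Bounds on the prior and the posterior

Positive constants $c,C$ may change from line to line. **They never depend on $D$.** We take $D$ large and then $n$ large. Thus each fixed power $m^C$ is smaller than each fixed power $n^c$, and $\log n\le m$.

The letter $f$ denotes both a list of atoms and its sum, and $J=\sum_kJ_k$. All knots are distinct almost surely. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm of the values at the design points. Hence $\|h\|_n\le\delta_n$ means $|h|^2\le m\log n$.

### A.1 Localization

Put $z=\epsilon-\bar\epsilon\mathbf 1$. Let $G$ be the event on which the following hold:

- $\big||\epsilon|^2-n\big|\le n^{3/5}$ and $n\bar\epsilon^2\le\log n$.
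- Half the range of $\epsilon$ is $(1+o(1))\sqrt{2\log n}$, with a deterministic bound on the $o(1)$ term.
- For every $N$ and every piecewise polynomial $h$ of degree at most $K$ with $N$ pieces,

$$|\langle\epsilon,h\rangle|+|\langle z,h\rangle|\le C\sqrt{N\log n}\,|h|. \tag{5}$$

Then $\mathbb P(G)\to1$. For (5), bound by $3\sqrt{\log n}$ the $O(n^2)$ coordinates of $\epsilon$ in orthonormal polynomial bases of all design intervals, and apply Cauchy–Schwarz. We work on $G$ from now on.

The $J_k$ are independent negative binomial variables, so $\exp\{-C(j+1)\}\le\Pi(J_k=j)\le C\exp(-cj)$. Also $\phi=(1+o(1))\sqrt{2\log n}$. Take a deterministic upper bound $\bar\phi\sim\sqrt{2\log n}$ for $\phi$. The $\mathcal N(0,\phi^2)$ density is at most $1+o(1)$ times the $\mathcal N(0,\bar\phi^2)$ density.

It follows that $\Pi\le\bar\Pi$ for a deterministic finite measure $\bar\Pi$. This measure gives the counts $(j_k)$ mass $C\exp(-c\sum j_k)$. Given the counts, it draws the atoms as in (3) with $\bar\phi$ in place of $\phi$.

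Integrating out $\sigma^2$ gives the probability density $p_\mu(Y)\propto(|Y-\mu|^2+rR)^{-(n+r)/2}$. The posterior of $f$ is therefore proportional to $\mathcal L(f)\,\Pi(df)$, where

$$\mathcal L(f)=p_{\bar Y+f}(Y)/p_{\bar Y+\eta_0}(Y).$$

Let $\eta_0,f_0\in\mathcal F_m$ satisfy $|\eta_0-f_0|\le m$, and define

$$\mathcal B=\{f:\ J\le m^2,\ \max|\beta_{k,l}|\le m,\ |f-f_0|\le m^2\}.$$

We repeatedly use the standard device of converting small prior mass into small posterior mass by Fubini's theorem and Markov's inequality (Ghosal and van der Vaart, 2007).

**Lemma 1.** *Write $h=f-\eta_0$. With high probability,*

$$\log\mathcal L(f)=\langle z,h\rangle-\tfrac12|h|^2+O(n^{-1/3})\ \text{ uniformly on }\mathcal B,\qquad \int_{\mathcal B^c}(1+|h|)\mathcal L\,d\Pi\le\exp(-m^{3/2}).$$

**Proof.** The function $\eta_0$ is Lipschitz with integral zero, so its average over the design is $O(1/n)$. Hence $z'=Y-\bar Y\mathbf 1-\eta_0$ differs from $z$ by a constant vector of norm $O(n^{-1/2})$. We have

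$$\mathcal L(f)=\Big(1+\frac{|h|^2-2\langle z',h\rangle}{|z'|^2+rR}\Big)^{-(n+r)/2}.$$

On $\mathcal B$ the numerator is $O(m^4)$ by (5), and the denominator is $n+O(n^{3/5})$. This gives the first claim.

If $f\notin\mathcal B$ has $J\le m^2$ and $\max|\beta_{k,l}|\le m$, then $m^2/2\le|h|\le C\sqrt n\,m^3$. The numerator is at least $|h|^2/2$ by (5), so $\mathcal L(f)\le\exp(-cm^4)$.

For the rest of $\mathcal B^c$, we show that $\mathbb E[1_G\mathcal L(f)]\le Cn^3$ for each fixed $f$. Restricting $\sigma^2$ to $[1,1+1/n]$ shows that $p_{\bar Y+\eta_0}(Y)$ is at least $c/n$ times the true density of $Y$. A constant shift of $\mu$ by at most $n^{-2}$ changes $(|Y-\mu|^2+rR)^{1/2}$ by a relative amount $O(n^{-3/2})$, so it changes $p_\mu(Y)$ by a bounded factor. Hence $p_{\bar Y+f}(Y)\le Cn^2\int_{-1}^1p_{b+f}(Y)\,db$. Integrating over $Y$ gives the asserted bound.

Finally, the $\bar\Pi$-integral of $1+|h|$ over $\{J>m^2\text{ or }\max|\beta_{k,l}|>m\}$ is at most $C\sqrt n\exp(-cm^2/\log n)$. Markov's inequality finishes the proof. ∎

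### A.2 The prior cost of an atom

Put

$$F=\frac{q+1}{2q}\,m\log n,\qquad \rho=n^{-1/(8q)}.$$

**Lemma 2.** *Let $f^*$ consist of $N\le m$ atoms of degree $K$ with coefficients bounded by $C$. Suppose the knots of each atom lie in $[1/4,3/4]$ and are $m^{-2}$-separated. The lists obtained by perturbing each parameter by at most $m^{-C}n^{-1/2}$ satisfy $|f-f^*|\le1$. They have prior mass at least $m^{-Cm}n^{-(q+1)N/2}$.*

**Proof.** Since $K\ge1$, the divided difference formula shows that each atom is $m^C$-Lipschitz in its $q+1$ parameters near these values, in supremum norm. The counts have probability at least $\exp(-Cm)$. The parameters of each atom have density at least $1/m$ there. ∎

For $N=m/q$ this lower bound is $m^{-Cm}\exp(-F)$. The next lemma matches it and charges for every further atom. It is analogous to the penalty on redundant components in finite mixtures (Rousseau and Mengersen, 2011), but here the number of components grows.

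**Lemma 3.** *(a) For all $j$, $\bar\Pi(\mathcal B\cap\{J=j\})\le Cm^{Cj}n^{-cj}$.*

*(b) Suppose $f_0$ has exactly $m$ knots $t_v$, all with $|c_v|\ge m^{-2}$. Then every $f\in\mathcal B$ has a knot within $\rho/2$ of each $t_v$, so that $J\ge m/q$. Moreover,*

$$\bar\Pi(\mathcal B\cap\{J=j\})\le m^{Cj}\exp(-F)\,n^{-c(j-m/q)}.$$

**Proof.** *Step 1: test functions.* For $\psi\in C^q$ with compact support in $(0,1)$, put

$$\|\psi\|_*=\max_{l\le q}\|\psi^{(l)}\|_\infty,\qquad \Lambda_h(\psi)=\frac1{K!}\int h\,\psi^{(K+1)}.$$

By Taylor's formula, the spline (4) has $\Lambda(\psi)=\sum_vc_v\psi(t_v)$. An atom of degree $k$ has

$$\Lambda(\psi)=\frac{k!}{K!}\,\alpha\,[\xi]\psi^{(K-k)},\qquad \alpha:=\beta(\xi_{k+2}-\xi_1). \tag{6}$$

If $h$ is the difference of an element of $\mathcal B$ and an element of $\mathcal F_m$, its supremum and total variation are $O(m^3)$. Comparing the integral with its Riemann sum gives

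$$\Big|\Lambda_h(\psi)-\frac{\langle h,\psi^{(K+1)}\rangle}{K!\,n}\Big|\le\frac{Cm^3}{n}\|\psi\|_*. \tag{7}$$

Consequently,

$$|\Lambda_f(\psi)-\Lambda_{f_0}(\psi)|\le Cm^2n^{-1/2}\|\psi\|_*,\qquad f\in\mathcal B. \tag{8}$$

Apply (8) to bumps of radius less than $\rho/2$ with $\|\psi\|_*\le C\rho^{-q}=Cn^{1/8}$. A bump with $\psi(t_v)=1$ proves the first assertion of (b).

Next, let $\xi_i$ be a knot of an atom of degree $k$. Suppose it is at distance at least $\rho/2$ from all other knots of $f$, from all $t_v$, and from $0$ and $1$. A bump with $\psi^{(K-k)}(\xi_i)=1$ has $|\Lambda_f(\psi)|\ge|\beta|/K!$ by (6), while $\Lambda_{f_0}(\psi)=0$. Thus

$$\text{an atom with such an isolated knot has }|\beta|\le n^{-1/4}. \tag{9}$$

*Step 2: selected atoms.* For (a), select no atoms and pass to Step 3.

For (b), choose for each $v$ a radius $r_v\in\{2im^{-5}:1\le i\le qm^2+1\}$ such that no knot of $f$ satisfies $r_v\le|x-t_v|\le r_v+m^{-5}$. This is possible because $f$ has at most $qm^2$ knots. Let $\chi_v$ equal one on the *window* $|x-t_v|\le r_v$ and vanish beyond distance $r_v+m^{-5}$, with $\|\chi_v\|_*\le Cm^{5q}$. The windows are disjoint.

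All derivatives of $\chi_v$ vanish at all knots. By (6), atoms of degree below $K$ contribute nothing to $\Lambda_f(\chi_v)$. By (8), $|\Lambda_f(\chi_v)|\ge m^{-2}/2$. Call an atom *heavy* if it has degree $K$ and $|\alpha|\ge m^{-5q-5}$. Since $|[\xi]\chi_v|\le\|\chi_v\|_*$ and $J\le m^2$, every window contains a knot of a heavy atom.

Assign each window to the last heavy atom in the list that has a knot in it. Call an atom *selected* if it receives a window, and let $N_1\ge m/q$ be the number of selected atoms.

The *pattern* of $f$ records the counts, the radii, the assignment, and which knots of each selected atom lie in each of its assigned windows. There are at most $m^{Cj}$ patterns. Fix one. Reveal all unselected atoms first, and then the selected atoms in order.

Consider a selected atom with $d$ assigned windows. Given what has been revealed, let $(\beta,\xi)$ and $(\tilde\beta,\tilde\xi)$ be two values that can be completed to members of $\mathcal B$ with this pattern. Later selected atoms have no knots in these $d$ windows. For such a window $v$ and any polynomial $\pi$ of bounded degree with bounded coefficients, (8) therefore gives

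$$\big|\alpha[\xi](\chi_v\pi)-\tilde\alpha[\tilde\xi](\chi_v\pi)\big|\le m^Cn^{-1/2}. \tag{10}$$

Let $I$ index the knots of the atom in this window, and take

$$\pi(x)=\prod_{i\notin I}(x-\xi_i)\prod_{i\in I}(x-\tilde\xi_i).$$

Then $[\tilde\xi](\chi_v\pi)=0$, whereas

$$[\xi](\chi_v\pi)=[\xi_i:i\in I]\Big\{\prod_{i\in I}(x-\tilde\xi_i)-\prod_{i\in I}(x-\xi_i)\Big\}=\sum_{i\in I}(\xi_i-\tilde\xi_i).$$

As the atom is heavy, (10) confines $\sum_{i\in I}\xi_i$ to an interval of length $m^Cn^{-1/2}$. The $d$ windows give $d$ such restrictions, on disjoint sets of coordinates.

Now let $\tilde\xi=\xi$ and take $\pi(x)=x^{|I|-1}\prod_{i\notin I}(x-\xi_i)$, for which $[\xi](\chi_v\pi)=1$. Since $\xi_q-\xi_1\ge|\alpha|/m$, (10) confines $\beta$, given $\xi$, to an interval of length $m^Cn^{-1/2}$.

The conditional probability for this atom is thus at most $(m^Cn^{-1/2})^{d+1}$. Together, the selected atoms contribute at most $(m^Cn^{-1/2})^{m+N_1}$.

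*Step 3: unselected atoms.* Draw their knots one at a time, before sorting. Call a knot a *hit* if it falls at distance less than $\rho$ from an earlier one, from some $t_v$, or from $0$ or $1$. Each hit has conditional probability at most $Cm^2\rho$. Let $N_2$ be the number of hits, and let $N_3$ be the number of unselected atoms with $|\beta|\le n^{-1/4}$. Add the identities of these knots and atoms to the pattern, at the cost of a factor $C^j$. The unselected atoms then contribute at most $(Cm^2\rho)^{N_2}n^{-N_3/4}$.

Knots that are not hits are $\rho$-separated, so each hit is within $\rho$ of at most two of them. Hence all but at most $3N_2$ unselected atoms have their first knot at distance at least $\rho$ from the other unselected knots, the $t_v$ and the endpoints. By (9), each such atom is counted in $N_3$ unless a selected knot lies within $\rho/2$ of its first knot. In case (a) this gives $j\le3N_2+N_3$, and summing over patterns proves (a).

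In case (b), a selected knot of this last kind serves only one unselected atom, and it is more than $\rho/2$ from every $t_v$. At most $N_2$ of the $t_v$ have an unselected knot within $\rho/2$. By Step 1, at least $m-N_2$ selected knots are therefore within $\rho/2$ of some $t_v$. It follows that

$$j-N_1\le3N_2+N_3+(qN_1-m+N_2),$$

that is,

$$j-m/q\le(q+1)(N_1-m/q)+4N_2+N_3.$$

Each pattern has mass at most $m^{Cj}\exp(-F)\,n^{-(N_1-m/q)/2}\rho^{N_2}n^{-N_3/4}$. Summing over patterns proves (b). ∎

## Appendix B. Mean functions that encode a matching problem

An instance of three-dimensional matching consists of disjoint sets $A_0,A_1,A_2$ of equal size and a set of triples in $A_0\times A_1\times A_2$. A *matching* $\mathcal M$ is a set of disjoint triples. Let $U(\mathcal M)$ be the number of elements that it leaves uncovered. We use the following result.

**Gap theorem (Petrank, 1994).** *There are constants $b$ and $\gamma_0>0$ with the following property. Among instances in which each element lies in at most $b$ triples, it is NP-hard to distinguish those with a perfect matching from those in which every matching leaves at least a fraction $\gamma_0$ of the elements uncovered.*

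All instances below satisfy this occurrence bound.

### B.1 Points and lines

We construct *points*, each with a colour in $\{0,\dots,q-1\}$, and *lines*, each containing one point of every colour. Put $0'=2'=1$ and $1'=0$.

- Each element of $A_i$ is a point of colour $i'$.
- Each triple has a *central line* of $q$ new points. Those of colours $0,1,2$ are its *ports*.
- For $i=0,1,2$, each triple has a *connector*. This line consists of its port of colour $i$, its element in $A_i$, and $q-2$ new points.

Points other than elements and ports are *private*. Each private point lies on one line, and two lines share at most one point.

A *labelling* is a function on the points that is affine in the colour along each line. Its values at the elements and at the ports of colours $0$ and $1$ are free and determine it. Since $|i-i'|=1$, integer free values give an integer labelling. A *basic* labelling has one free value equal to one and the others zero.

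**Lemma 4.** *(a) An injective integer labelling $T$, bounded by $C$ times the number of points, can be found in polynomial time.*

*(b) For each colour $d$ there is a bounded integer labelling $w_d$ that vanishes at all private points of colour $d$ and at no element or port.*

*(c) If three distinct points satisfy $\sum_{k=1}^3\lambda_kw(p_k)=0$ for every labelling $w$, with fixed nonzero $\lambda_k$, then they lie on a common line.*

**Proof.** (a) Give the point of colour $i$ on the $e$th central line the value $qe+i$. Choose the values $T(a)$ of the elements one at a time. Each of the boundedly many newly determined values has the form $sT(a)+(1-s)T(\text{port})$, with $s\ne0$. Two new points with the same $s$ have $s\neq1$ and different ports, so they never collide. Every other possible collision excludes at most one value of $T(a)$. A range of linear size therefore suffices.

(b) At the central point of colour $i$, set $w_d=i-d$ if $d\ge3$, and $w_d=1$ otherwise. At an element of $A_i$, set $w_d=1$ if $d\in\{i,i'\}$. Otherwise use $(i'-d)/(i-d)$ times the value at the ports of colour $i$. Multiply by $(q-1)!$ to clear denominators.

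(c) Identify a point with its vector of values under the basic labellings. There is one coordinate for each element and a block of two for each triple. A central point involves only its block, and an element involves only its own coordinate. A private point of a connector involves one block and one element. In the given relation, any block or element that is involved must be involved by at least two points.

If no element is involved, all three points lie on one central line. Otherwise, two of them involve the same element. If these two share a connector, the third is an affine combination of its port and its element, so it lies on that connector. If they do not, they involve different blocks. The third point would then have to involve both blocks, which is impossible. ∎

The labellings $w_d$ are modelled on the linear forms used to deduce Szemerédi's theorem from hypergraph removal (Frankl and Rödl, 2002).

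### B.2 Knots and coefficients

A *site* is a pair $v=(p,j)$, where $p$ is a point and $j=(j_0,\dots,j_q)\in\{0,\dots,q-1\}^{q+1}$ is a *layer*. Let $m$ be the number of sites, which is of the order of the number of elements. Put $n=m^D$. We distinguish three kinds of sets of $q$ sites.

- A *column* is the copy of a line in one layer.
- A *row* is obtained by fixing $p$ and varying only $j_q$.
- A *filler* is obtained by fixing a private point $p$ of colour $d$ and varying only $j_d$.

For $v=(p,j)$ with $p$ of colour $i$, define

$$\tau_v=q^{q+1}T(p)+\sum_{d=0}^qj_dq^d,\qquad s_v=s_i\prod_{d=0}^qs_{j_d}.$$

The $\tau_v$ are distinct integers of size $O(m)$. Let $u^{(1)},u^{(2)},\dots$ list the following $O(m)$ integer functions of $(p,j)$, each of size $O(m)$:

$$w(p)\ \ (w\text{ basic}),\qquad j_d\ \text{ and }\ T(p)j_d\ \ (0\le d\le q),\qquad w_d(p)j_d^2\ \ (0\le d<q). \tag{11}$$

Draw $\zeta_k$ independently and uniformly from $\{1,\dots,m^{q+1}\}$. Put $u=m^{-q-4}\sum_k\zeta_ku^{(k)}$, so that $|u_v|\le1/4$. Set

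$$t_v=\tfrac12+4\ell(\tau_v+u_v),\qquad c_v=\frac{s_v}{2\sum_{v'}|s_{v'}|}.$$

Here $\ell\asymp1/m$ is rational and small enough that all $t_v$ lie in $[1/4,3/4]$. The knots are $2\ell$-separated, and $|c_v|\asymp1/m$.

The function $\tau$ and all functions in (11) are affine along every column, row and filler. For fillers this uses Lemma 4(b). Thus **every column, row and filler satisfies (2)**. The next lemma excludes unwanted groups.

**Lemma 5.** *With probability at least $1-K/m$ over $\zeta$, the following holds. Let $E$ be any set of $q$ sites that includes a site over an element or a port. Then $E$ is a column, or a row, or*

$$\Big|\sum_{v\in E}c_v(t_v-\tfrac12)^l\Big|\ge m^{-C}\quad\text{for some }0\le l\le K.$$

**Proof.** The sums $\sum_{v\in E}s_v(\tau_v+u_v)^l$, $l\le K$, are polynomials of degree at most $K$ in $\zeta$. Their values are integer multiples of $m^{-(q+4)K}$. If one is not identically zero, it vanishes with probability at most $K/m^{q+1}$ by the Schwartz–Zippel lemma. There are at most $m^q$ sets $E$. It remains to show that $E$ is a column or a row when all these polynomials vanish identically.

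In that case, evaluation and differentiation at $\zeta=0$ give

$$\sum_{v\in E}s_v\tau_v^l=0\quad(l\le K),\qquad \sum_{v\in E}s_vu_v^{(k)}\tau_v^l=0\quad(l\le K-1).$$

The vectors in $\mathbb R^E$ orthogonal to $1,\tau,\dots,\tau^{K-1}$ form a space of dimension two. It is spanned by $(s_v)$ and $(s_v\tau_v)$. Hence every function in (11), and every labelling, is an affine function of $\tau$ on $E$.

Since $q\ge3$, a product of two nonconstant affine functions of $\tau$ is not affine on $E$. Suppose all sites of $E$ lie over one point $p$. This point is an element or a port, so $w_d(p)\ne0$ for all $d<q$. Both $j_d$ and $j_d^2$ are then affine, and $j_d$ is constant. Thus $E$ is a row.

Otherwise $T$ is nonconstant and affine on $E$, so the sites lie over distinct points. By Lemma 4(c), any three of these points lie on a line, and hence all $q$ do. Both $j_d$ and $Tj_d$ are affine, so every $j_d$ is constant. Thus $E$ is a column. ∎

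Fix $\zeta$ as in Lemma 5. Choose a rational $\vartheta\asymp m^{K+3/2}\sqrt{\log n/n}$, so that $\vartheta\le n^{-1/3}$. Define

$$f_0=\sum_vc_v(t_v-x)_+^K,\qquad g_p=\vartheta\sum_{v=(p,j):\,j_q=0}c_v(t_v-x)_+^K,\qquad g=\sum_pg_p,$$

and let $f_\theta=f_0+\theta g$ for $0\le\theta\le1$. The perturbation multiplies the $c_v$ by a factor that is constant on each column and filler. These sets therefore still satisfy (2). For $\theta>0$, the rows do not.

Fix $p$ and $j_q$. By (11), $t_v$ is a sum of functions of the separate variables $j_0,\dots,j_{q-1}$. The signed measure with masses $c_v$ at these $t_v$ is thus a convolution of $q$ measures of total mass zero. It annihilates all polynomials of degree at most $q-1=K+1$. The corresponding spline has integral zero and is supported in the convex hull of the knots over $p$.

These hulls are disjoint and have length $O(1/m)$. Also $\|g_p\|_\infty\le C\vartheta m^{-K-1}$. Consequently,

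$$f_\theta\in\mathcal F_m,\qquad |g_p|^2\le C\log n,\qquad |g|^2\le Cm\log n. \tag{12}$$

Appendix A now applies with $\eta_0=f_\theta$, and with the same set $\mathcal B$ for all $\theta$.

### B.3 Reading a matching from the atoms

The *cell* of $v$ is $(t_v-\ell,t_v+\ell)$. An atom of $f$ is *good* if it has degree $K$ and each of its knots is the only knot of $f$ in some cell. It then *occupies* the corresponding $q$ sites.

Let $\mathcal M(f)$ be the set of triples whose three connectors in layer $j=0$ are each occupied by a good atom. Distinct good atoms occupy disjoint sets, so $\mathcal M(f)$ is a matching. For $f\in\mathcal B$, write

$$U(f)=U(\mathcal M(f)),\qquad X(f)=J-m/q\ge0.$$

Rescale a fixed piecewise polynomial $C^q$ bump with rational coefficients to obtain functions $\psi_v$. Each is supported in the cell of $v$ and equals one within $\ell/2$ of $t_v$. Put $\psi_E=\sum_{v\in E}\psi_v$.

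Let $P$ be the orthogonal projection in $\mathbb R^n$ onto the span of all $g_p$ and all $\psi_E^{(K+1)}$ with $E$ a row. It has rank at most $2m$ and is computable in polynomial time.

**Lemma 6.** *For fixed $\theta\in(0,1]$, large $n$ and every $f\in\mathcal B$,*

$$|P(f-f_\theta)|^2\ge c\theta^2\{U(f)-CX(f)\}\log n,$$

*where $c$ and $C$ do not depend on $\theta$.*

**Proof.** Write $X=X(f)$. By Lemma 3(b), every cell contains a knot within $\rho/2$ of its centre. The total number of knots is at most $m+qX$ minus the number of atoms of degree below $K$. So there are at most $qX$ such atoms, and at most $2qX$ knots share a cell or lie outside all cells. Hence all but $CX$ sites are occupied by good atoms.

If a good atom occupies $E$, then (6) gives $\Lambda_f(\pi\psi_E)=0$ for every polynomial $\pi$ of degree at most $K$. By (8), all the moments in Lemma 5 are at most $m^Cn^{-1/2}$. If $E$ includes a site over an element or a port, it is therefore a column or a row.

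Call an element or port *loose* if its site in layer $0$ is not in an occupied column. An element uncovered by $\mathcal M(f)$ is either loose or lies on an occupied connector of a triple outside $\mathcal M(f)$. In the second case, the central line of that triple is unoccupied, and so is another of its connectors. The triple then has a loose port, and it accounts for at most two uncovered elements.

There are thus at least $U(f)/2$ loose points. It follows that at least $U(f)/2-CX$ rows are occupied.

For an occupied row $E$, we have $\Lambda_f(\psi_E)=0$ and $|\Lambda_{f_\theta}(\psi_E)|\ge c\theta\vartheta/m$. Also $|\psi_E^{(K+1)}|^2\le Cnm^{2K+1}$. By (7),

$$\frac{\langle f-f_\theta,\psi_E^{(K+1)}\rangle^2}{|\psi_E^{(K+1)}|^2}\ge c\theta^2\log n.$$

The vectors belonging to different rows have disjoint supports. Summing over the occupied rows proves the lemma. ∎

Put $H_\theta(f)=|P(f-f_\theta)|^2+X(f)\log n$. Lemma 6 has two consequences, for a constant $c_0>0$ independent of $\theta$:

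$$H_\theta(f)\ge c\theta^2U(f)\log n, \tag{13}$$

$$|P(f-f_\theta)|^2\le c_0\theta^2U(f)\log n\quad\Longrightarrow\quad H_\theta(f)\ge cU(f)\log n. \tag{14}$$

### B.4 Posterior weights

Let $Y_\theta=f_\theta+\epsilon$, with the same noise for every $\theta$. Let $\Pi_0$ be the prior whose scale $\phi$ is computed from $f_0+\epsilon$. For $\mathcal E\subset\mathcal B$, define

$$Z_\theta(\mathcal E)=\int_{\mathcal E}\exp\{\langle z,f-f_\theta\rangle-\tfrac12|f-f_\theta|^2\}\,\Pi_0(df),\qquad Q_\theta=Z_\theta(\cdot)/Z_\theta(\mathcal B).$$

**Lemma 7.** *Fix $\theta\in[0,1]$. With high probability, $|Pz|^2\le m\log m$ and the following hold, with constants independent of $\theta$.*

*(a) For every measurable $\mathcal E\subset\mathcal B$,*

$$\log Z_\theta(\mathcal E)\le-F+Cm\log m-c\inf_{\mathcal E}H_\theta.$$

*(b) For every matching $\mathcal M$,*

$$\log Z_\theta\{f\in\mathcal B:\mathcal M(f)=\mathcal M\}\ge-F-Cm\log m-C\theta^2U(\mathcal M)\log n.$$

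*(c) The posterior of $f$ given $Y_\theta$ has density $1+O(n^{-1/4})$ with respect to $Q_\theta$ on $\mathcal B$. It gives $\mathcal B^c$ mass at most $\exp(-m^{3/2}/2)$. The posterior mean $\hat\eta_\theta$ satisfies $|\hat\eta_\theta-\int f\,dQ_\theta|\le2\sqrt{\log n}$.*

**Proof.** The covariance of $z$ is at most the identity. The bound on $|Pz|$ therefore follows from Markov's inequality.

(a) With $h=f-f_\theta$, the integrand of $Z_\theta$ is at most

$$\exp\{|Pz|^2-\tfrac14|Ph|^2\}\,W(f),\qquad W(f)=\exp\{\langle z,h-Ph\rangle-\tfrac12|h-Ph|^2\}.$$

Here $\mathbb EW(f)\le1$. Summing Lemma 3(b) over $j$ gives $\int_{\mathcal B}n^{cX}d\bar\Pi\le m^{Cm}\exp(-F)$ for a small $c$. By Markov's inequality, with high probability,

$$\int_{\mathcal B}n^{cX}W\,d\bar\Pi\le n\,m^{Cm}\exp(-F).$$

This single bound implies (a) for all $\mathcal E$.

(b) In every layer, take the three connectors of each triple in $\mathcal M$ and the central line of each other triple. Cover the remaining private sites by fillers. Cover the sites over uncovered elements by rows. This partitions the sites into $m/q$ sets, each of which satisfies (2) for

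$$f^*=f_\theta-\theta\sum_{a\text{ uncovered}}g_a.$$

Thus $f^*$ is a sum of $m/q$ atoms with bounded coefficients. The neighbourhood in Lemma 2 lies in $\mathcal B$ and has prior mass at least $m^{-Cm}\exp(-F)$. On it, $\mathcal M(f)=\mathcal M$.

The vector $h^*=f^*-f_\theta$ is in the range of $P$, and $|h^*|^2\le C\theta^2U(\mathcal M)\log n$ by (12). By (5), the exponent in $Z_\theta$ on this neighbourhood is at least

$$-C\sqrt{m\log n}-|Pz||h^*|-|h^*|^2-1.$$

This proves (b).

(c) The scales $\phi$ for $Y_\theta$ and for $f_0+\epsilon$ differ by at most $\|g\|_\infty\le n^{-1/3}$. On $\mathcal B$, the log ratio of the two prior densities is therefore $O(m^4n^{-1/3})=O(n^{-1/4})$. Part (b) with $\mathcal M=\emptyset$ gives $Z_\theta(\mathcal B)\ge\exp(-Cm\log n)$. The claims now follow from Lemma 1, since $|f-f_\theta|\le2m^2$ on $\mathcal B$ and $|\bar Y_\theta\mathbf 1|\le\sqrt{\log n}+o(1)$. ∎

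## Appendix C. Proof of Theorems 1–3

### C.1 Proof of Theorem 1

Apply Appendix B to an instance of the gap problem. Write $\Delta=m\log n$, so that $m\log m=\Delta/D$. We use the values $\theta\in\{0,1/L,\dots,1\}$, where the constant $L$ is chosen below, before $D$. With high probability, Lemma 7 holds for all of them.

**Case 1: the instance has a perfect matching.** Lemma 7(b) gives $\log Z_\theta(\mathcal B)\ge-F-Cm\log m$. By Lemma 7(a), for a large constant $C_1$,

$$Q_\theta\{|P(f-f_\theta)|^2>C_1m\log m\}\le\exp(-m). \tag{15}$$

Since $|f-f_\theta|\le2m^2$ on $\mathcal B$, Lemma 7(c) yields

$$|P(\hat\eta_\theta-f_\theta)|\le C\sqrt{\Delta/D}\quad\text{for every }\theta\text{ in the grid}. \tag{16}$$

The same bound holds with high probability for posterior draws.

**Case 2: every matching leaves at least a fraction $\gamma_0$ uncovered.** Then $U(f)\ge cm$ on $\mathcal B$. Use (13) and Lemma 7(a) at $\theta=1$, and Lemma 7(b) at $\theta=0$. They give

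$$\log Z_0(\mathcal B)-\log Z_1(\mathcal B)\ge c\Delta-C\Delta/D.$$

We convert this difference into a statement about posterior means by a discrete form of path sampling (Gelman and Meng, 1998). Jensen's inequality gives

$$\log\frac{Z_{\theta+1/L}(\mathcal B)}{Z_\theta(\mathcal B)}\ge\frac1L\Big\langle\int f\,dQ_\theta-f_\theta-z,\ g\Big\rangle-\frac{|g|^2}{2L^2}.$$

Sum over $\theta=0,1/L,\dots,1-1/L$. We have $|g|^2\le C\Delta$ and $|\langle z,g\rangle|\le|Pz||g|\le C\Delta/\sqrt D$. With Lemma 7(c), this gives

$$\frac1L\sum_\theta\langle f_\theta-\hat\eta_\theta,g\rangle\ge\Big(c-\frac CL-\frac C{\sqrt D}\Big)\Delta.$$

Since $Pg=g$, for large $L$ and $D$ we obtain

$$\max_\theta|P(\hat\eta_\theta-f_\theta)|\ge c_1\sqrt\Delta. \tag{17}$$

For posterior draws, take $\theta=1/L$. Use (14), Lemma 7(a), and Lemma 7(b) with $\mathcal M=\emptyset$. For a small constant $c'$,

$$Q_\theta\{|P(f-f_\theta)|^2\le c'\theta^2\Delta\}\le\exp\{(C/D+C\theta^2-c)\Delta\}.$$

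Fix $L$ so large that the right side tends to zero for large $D$. After decreasing $c_1$, (17) then also holds with high probability for draws. The constants $L$ and $c_1$ do not depend on $D$.

**The reduction.** Choose $D_0$ so that the bound in (16) is less than $c_1\sqrt\Delta/4$. Take $c_*<\min\{c_1/4,\,1/(10L+10)\}$. Given an instance, construct $f_\theta$ and $P$, simulate $\epsilon$, and run $\mathcal A$ on each $Y_\theta$. Accept if and only if

$$\max_\theta|P(\mathcal A(Y_\theta)-f_\theta)|\le c_1\sqrt\Delta/2.$$

A close rational approximation to this threshold serves equally well.

The procedure takes polynomial time. Indeed, $n=m^D$ with $D$ fixed, and the $f_\theta(x_i)$ are rationals of polynomial length. The algorithm reads only polynomially many digits of the data, and these can be simulated jointly with total variation error $o(1)$.

Under either hypothesis of the theorem, all $L+1$ outputs are within Euclidean distance $c_*\sqrt\Delta$ of their targets with probability at least $9/10$. By (16) and (17), the answer is correct with probability at least $9/10-o(1)$. The gap theorem now gives $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

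### C.2 Proof of Theorem 2

Apply Appendix A with $f_0=\eta_0$. The function $\eta_0$ is a combination of at most $m$ B-splines on its consecutive knots. Their coefficients are at most $C\|\eta_0\|_\infty$ in absolute value, by the stability of the B-spline basis (de Boor, 2001). Lemmas 1 and 2 and (5) give $\int\mathcal L\,d\Pi\ge\exp(-C_2m\log n)$.

Put $h=f-\eta_0$, and recall that $\mathbb E\exp(\langle z,h\rangle-|h|^2/2)\le1$. By Lemmas 1 and 3(a) and Markov's inequality, for a large $C_3$ and with high probability,

$$\int_{\mathcal B\cap\{J>C_3m\}}\mathcal L\,d\Pi\le\exp\{-(C_2+1)m\log n\}.$$

On $\mathcal B\cap\{J\le C_3m\}$, (5) gives $\mathcal L\le2\exp(-|h|^2/4)$ whenever $|h|^2\ge Cm\log n$. Hence, for a large $C_4$,

$$\Pi(|h|^2>C_4m\log n\mid Y)\le3\exp(-m\log n).$$

We have $|h|\le m^2$ on $\mathcal B$, and Lemma 1 controls the first moment on $\mathcal B^c$. Also $|\bar Y\mathbf 1|\le2\sqrt{\log n}$. Thus $\|\hat\eta-\eta_0\|_n\le C\delta_n$, and the same bound holds for $\eta$ with posterior probability $1-o(1)$.

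Let $\mathcal A(Y)$ be the least squares fit by a possibly discontinuous piecewise polynomial of degree $K$ with at most $m+1$ pieces. Compute it from the data rounded to precision $1/n$, using dynamic programming over the breakpoints (Auger and Lawrence, 1989). This takes polynomial time. Comparing its residual sum of squares with that of $\eta_0$ and using (5) gives

$$|\mathcal A(Y)-\eta_0|^2\le C\sqrt{m\log n}\,|\mathcal A(Y)-\eta_0|.$$

The triangle inequality completes the proof. ∎

### C.3 Proof of Theorem 3

We use the standard existence of bipartite expanders (see Hoory et al., 2006). There are $\kappa\in(0,1)$ and arbitrarily large cubic bipartite graphs, with $N$ vertices on each side, in which every set of $k\le3N/4$ right vertices has at least $(1+\kappa)k$ neighbours.

Colour the edges properly with three colours, by König's theorem. Take the edges as elements, and the three edges at each vertex as a triple. Delete $\lceil\gamma N\rceil$ of the left triples, where $\gamma>0$ is a small constant. Apply Appendix B to this instance, so that $m\asymp N$. Let $\eta_0=f_\theta$ for a small constant $\theta>0$.

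The right triples form a perfect matching. By (15) and Lemma 7(c), the set

$$\mathcal C_n=\{\eta:|P(\eta-f_\theta)|^2\le Cm\log m\}$$

has posterior probability $1-o(1)$.

Let $\lambda(f)$ be the number of left triples in $\mathcal M(f)$. Suppose $\lambda(f)\ge N/4$. Then $\mathcal M(f)$ has at most $3N/4$ right triples, and their neighbours avoid its left triples. By expansion, it has at most $(N-\lambda(f))/(1+\kappa)$ right triples. Consequently,

$$U(f)\ge\kappa\{N-\lambda(f)\}\ge\kappa\gamma N. \tag{18}$$

Define

$$
\begin{aligned}
\mathcal W&=\mathcal B\cap\{\lambda\ge N/2\},\\
\mathcal E_1&=\mathcal B\cap\{N/4\le\lambda<N/2\},\\
\mathcal E_2&=\mathcal W\cap\{|P(f-f_\theta)|^2\le c_0\theta^2\kappa\gamma N\log n\}.
\end{aligned}
$$

Apply Lemma 7(b) to the matching formed by all remaining left triples. Apply Lemma 7(a) together with (13), (14) and (18). With constants independent of $\gamma$ and $\theta$, we obtain

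$$
\begin{aligned}
\log Z_\theta(\mathcal W)&\ge-F-Cm\log m-C\theta^2\gamma N\log n,\\
\log Z_\theta(\mathcal E_1)&\le-F+Cm\log m-c\theta^2N\log n,\\
\log Z_\theta(\mathcal E_2)&\le-F+Cm\log m-c\gamma N\log n.
\end{aligned}
$$

Choose $\gamma$ and $\theta$ small, and then $D_0$ large. By Lemma 7(c), the set $\mathcal E=\mathcal E_1\cup\mathcal E_2\cup\mathcal B^c$ satisfies

$$\Pi(\mathcal E\mid Y)\le\exp(-c_2m\log n)\,\Pi(\mathcal W\mid Y)$$

for a constant $c_2>0$ independent of $D$.

We finish with the usual bottleneck argument. Start the chain from the posterior conditioned on $\mathcal W$. By invariance, its law at every time is at most $\Pi(\cdot\mid Y)/\Pi(\mathcal W\mid Y)$. The probability of visiting $\mathcal E$ by time $t$ is therefore at most $(t+1)\exp(-c_2m\log n)$.

The value $\lambda(f)$ does not depend on the coefficients. Changing one atom affects at most $2q$ cells, so it changes $\lambda$ by at most a constant. For small $c_*$, a $c_*m$-local step changes $\lambda$ by less than $N/4$. The chain therefore stays in $\mathcal W\setminus\mathcal E_2$ until it visits $\mathcal E$.

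On $\mathcal W\setminus\mathcal E_2$ we have $|P(\eta-f_\theta)|\ge c_3\sqrt{m\log n}$, with $c_3>0$ independent of $D$. The $\|\cdot\|_n$-distance from such an $\eta$ to $\mathcal C_n$ is at least $(c_3-C/\sqrt D)\delta_n$. Increase $D_0$ if necessary and take $c_*\le\min(c_2/3,c_3/2)$. ∎
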